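# Undecidability of Optimal Control for Discounted Branching Markov Decision Processes and Single-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Branching Markov Decision Process (BMDP), a controller repeatedly selects one entity of a population and an action for it, and the entity is replaced by random offspring. With positive costs, the optimal total cost can be computed in polynomial time and learned by Q-learning. We show that discounting makes the same model Turing-complete. For every rational discount factor there is a fixed BMDP, with at most two actions per type, whose threshold problem is undecidable and which has no computable optimal strategy. The same holds without discounting once a single cost is zero. We also show that optimal control of a single-server queue with feedback and routing decisions is undecidable for the long-run average holding cost. The discounted problem and the queueing problem are both solved by classical index rules when each type has only one action.

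## 1 Introduction

Branching Markov Decision Processes describe controlled populations whose members do not interact. Each entity has a type. When an action is applied to it, the entity incurs a cost and is replaced by a random list of entities. Typical entities are computing tasks that create subtasks, or jobs that return to a server for further processing.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [13] showed that Q-learning finds the optimal expected total cost of an unknown BMDP. In their semantics, the controller decides in each step both which entity to expand and which action to apply. A finite Q-table suffices because the value of a population is the sum of the values of its members. This rests on two assumptions: costs are not discounted, and they are strictly positive. Since discounting is the usual setting of reinforcement learning, it is natural to ask what can replace this decomposition when either assumption is dropped.

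A small example shows what changes. A task $T$ can be completed in one step or in two, and $E$ is an expensive task. Costs are in brackets.

$$T\xrightarrow{\text{fast}}\varepsilon\ [2]\qquad T\xrightarrow{\text{slow}}S\ [2]\qquad S\to\varepsilon\ [1]\qquad E\to\varepsilon\ [8]$$

Without discounting, *fast* is always better. With discount factor $1/2$, it is still better when $T$ is alone, as it costs $2$ rather than $2.5$. From the population $TE$, however, *fast* leads to cost $2+4=6$, while *slow* leads to $2+0.5+2=4.5$. The best action for one entity now depends on the others.

The entities are coupled only in that time spent on one of them delays the rest. We show that this is enough to make an optimal controller execute an arbitrary program.

### 1.1 Related work

BMDPs were studied in operations research by Pliska [19] and others. The optimal total cost for positive costs is computable in polynomial time [6], and optimal extinction and reachability probabilities can be approximated in polynomial time [4, 5]. Undecidability is known for recursive MDPs with several exits [7, 14]. There a call returns a value to its caller, whereas entities of a BMDP cannot pass information to each other.

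With one action per type, a discounted BMDP is a *branching bandit*. Extending the theorem of Gittins [11], Whittle [23] and Weiss [21] showed that a fixed priority order is optimal for such models. With several actions but no branching, one obtains *bandit superprocesses* [22]. These have finitely many states, so they are decidable, although index rules fail for them [12]. A closely related search problem is NP-hard [8], and approximation algorithms are studied in [3]. We know of no earlier undecidability result for the combination of branching and actions.

Klimov [15] showed that a priority order minimises the average holding cost of a single-server queue with uncontrolled feedback. Papadimitriou and Tsitsiklis [18] proved that optimal control of closed networks with many servers is EXPTIME-complete. Gamarnik [9] and Gamarnik and Katz [10] proved that the stability of a *given* scheduling policy is undecidable. In those reductions the prescribed policy drives the simulation. In ours the controller is unrestricted, and the simulation has to be enforced by costs alone.

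We use three known ideas. The product formula of Section 3 is a form of Whittle's integral [22]. Checking a counter machine by random tests is common in undecidability proofs for stochastic games, e.g. [2]. Section 5 uses quadratic potential functions as in [1, 16].

### 1.2 Summary of the results

For every rational discount factor and every two-counter machine, we construct a BMDP whose value is below, equal to, or above an explicit threshold, according as the machine accepts, diverges, or rejects (Theorem 7). Its costs are positive, and it dies out in finite expected time under every strategy.

It follows that, for one fixed BMDP, the threshold problems are undecidable and no optimal strategy is computable (Corollary 8). This carries over to branching bandits with two actions, and to the total cost objective of [13] with a single zero cost (Corollary 9).

We then show that it is undecidable whether a given priority rule minimises the average holding cost of a stable single-server queue with routing decisions (Theorem 14). Here jobs do not branch, and the population grows only through arrivals.

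## 2 Problem Definitions

### 2.1 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\langle x,y\rangle$ for the inner product, $\|x\|$ for the Euclidean norm, and $x^+$ for the entrywise positive part. A *population* $\alpha$ is a finite list of types. Its length is $|\alpha|$, the empty list is $\varepsilon$, and $\alpha[i:=\beta]$ results from replacing its $i$-th entry by the list $\beta$. All numerical data are rational.

A *two-counter machine* $\mathcal M$ has finitely many instructions, of which $\ell_0$ is executed first. They take four forms:

- $\mathrm{inc}(i,\ell')$: increment counter $i$ and go to $\ell'$;
- $\mathrm{dec}(i,\ell',\ell'')$: if counter $i$ is zero, go to $\ell'$; otherwise decrement it and go to $\ell''$;
- $\mathrm{accept}$;
- $\mathrm{reject}$.

On input $n$, the counters start at $(n,0)$. By Minsky's theorem [17], for every partial computable $f:\mathbb N\to\{0,1\}$ there is a machine that, on input $2^k$, accepts if $f(k)=1$, rejects if $f(k)=0$, and diverges otherwise. It is also undecidable whether a given machine accepts input $0$.

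### 2.2 Branching Markov Decision Processes

**Definition 1.** A *BMDP* has a finite set of types. Each type $q$ has a finite non-empty set of actions. Each action $a$ of $q$ has a cost $c(q,a)>0$ and a finitely supported distribution $p(q,a)$ over populations.

In a population $\alpha\ne\varepsilon$, the controller chooses a position $i$ and an action $a$ of $\alpha_i$. It pays $c(\alpha_i,a)$ and moves to $\alpha[i:=\beta]$ with probability $p(\alpha_i,a)(\beta)$. No cost is paid at $\varepsilon$.

For a discount factor $\gamma\in(0,1)$, the *value* $V(\alpha)$ is the infimum over all strategies of $(1-\gamma)\,\mathbb E\sum_{k\ge0}\gamma^kc_k$, where $c_k$ is the cost of step $k$. By the theory of discounted MDPs [20, Ch. 6], $V$ is the unique bounded solution of $V(\varepsilon)=0$ and

$$V(\alpha)=\min_{i,a}\Big((1-\gamma)c(\alpha_i,a)+\gamma\sum_\beta p(\alpha_i,a)(\beta)\,V(\alpha[i:=\beta])\Big).\tag{1}$$

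Moreover, a strategy is optimal if and only if it picks a minimiser after every history of positive probability. We therefore consider only deterministic strategies for BMDPs. A *priority strategy* fixes an order on the types and one action per type, and always expands an entity of the first type present.

### 2.3 Controlled Queues

**Definition 2.** A *controlled queue* has types, actions and distributions as in Definition 1, with all offspring lists of length at most one. It has a *holding cost* $c(q)>0$ for each type in place of action costs, an arrival type $B$, and an arrival probability $\omega\in(0,1)$.

A step in population $\alpha$ costs $c(\alpha)=\sum_ic(\alpha_i)$. The controller chooses an entity and an action, or idles. With probability $\omega$, a new entity of type $B$ arrives and nothing else changes. Otherwise the chosen action is carried out.

This is the uniformised form of a preemptive single-server queue with Poisson arrivals and exponential service times, where actions decide how served jobs are routed. The *average cost* of a strategy is $\limsup_k\frac1k\sum_{j<k}\mathbb E\,c(\alpha^j)$, where $\alpha^j$ is the population after $j$ steps and $\alpha^0=\varepsilon$. We write $G^*$ for its infimum over all strategies.

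## 3 Product Systems

We first identify a family of terminal losses that discounting can express. Fix $\gamma\in(0,1)$.

**Definition 3.** A *product system* has positive numbers $w_0,\dots,w_T$ with sum $1$, and finitely many types, each *active* or *passive*.

- A passive type $o$ has a *profile* $h_o=(h_o(0),\dots,h_o(T))\neq\mathbf 1$. We require that $h_o(0)=1$ and that every ratio $h_o(t)/h_o(t-1)$ lies in $(0,\gamma]\cup\{1\}$.
- An active type $q$ has a finite non-empty set of actions. Action $a$ gives positive *weights* $\pi(q,a)(\beta)$ to finitely many populations $\beta$, with total weight in $(0,\gamma]$.

The controller expands active entities until none is left. The *loss* of a population of passive entities is

$$L(\alpha)=\sum_{t=0}^Tw_t\prod_ih_{\alpha_i}(t).$$

The weight of a run is the product of the weights of its steps. Let $U^\sigma(\alpha)$ be the sum, over the finite complete runs of a strategy $\sigma$ from $\alpha$, of weight times final loss. Let $U=\inf_\sigma U^\sigma\in[0,1]$.

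This describes an MDP that is stopped with probability at least $1-\gamma$ in each step. Hence, when $\alpha$ contains an active entity,

$$U(\alpha)=\min_{i,a}\sum_\beta\pi(\alpha_i,a)(\beta)\,U(\alpha[i:=\beta]),\tag{2}$$

and a strategy attains $U$ if and only if it picks minimisers along all its runs.

**Lemma 4.** From a product system one can construct a BMDP that contains its types and a further type $\Omega$, such that for every population $\alpha$ of the system:

(a) $V(\Omega\alpha)=1+U(\alpha)$.

(b) If $\alpha$ contains an active entity, the optimal choices at $\Omega\alpha$ are exactly the minimisers in (2). Otherwise it is optimal to keep expanding a cheapest entity.

Active types keep their actions and are the cheapest types. Every other type has one action. All new offspring lists have length at most one.

*Proof.* We give every action of an active type cost $1$.

Consider a passive type with profile $h$. Let $j$ be the first index with $h(j)<1$, and let $s=h(j)\le\gamma$. Define $h'(t)=1$ for $t\le j$ and $h'(t)=h(t)/s$ for $t>j$. Then

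$$h(t)=(1-s)\,[t<j]+s\,h'(t),\tag{3}$$

where $[t<j]$ is an indicator. The type gets one action, of cost $1+w_0+\dots+w_{j-1}$. Its only offspring, of weight $s$, is a passive type with profile $h'$, or $\varepsilon$ if $h'=\mathbf 1$. Repeating this adds finitely many passive types.

Next we turn weights into probabilities. For an action of total weight $s$, let $\rho=(1-\gamma)/(1-s)$. Offspring $\beta$ gets probability $\rho\,\pi(\beta)/\gamma$. These probabilities sum to at most $1$, because $s\le\gamma$. With the remaining probability the entity is unchanged. Finally, we add the rule $\Omega\to\varepsilon$ with cost $2/(1-\gamma)$.

Let $W(\Omega\alpha)=1+U(\alpha)$. Applying to $\alpha_i$ an action of cost $c$ and total weight $s$ gives

$$(1-\gamma)c+\gamma\,\mathbb E\,W(\text{next})-W(\Omega\alpha)=\rho\Big((1-s)(c-1)+\sum_\beta\pi(\beta)\,U(\alpha[i:=\beta])-U(\alpha)\Big).\tag{4}$$

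For an active entity, (2) shows that (4) is non-negative, and zero exactly for the minimisers.

For a passive entity with profile $h$, we can write $U^\sigma(\alpha)=\sum_tw_tb_t^\sigma h(t)$, where $b_t^\sigma\in[0,1]$ does not depend on $h$. If an active entity is present, then $b^\sigma_t\le\gamma$. Let $\alpha'$ result from replacing $h$ by $h'$. By (3),

$$U^\sigma(\alpha)=(1-s)\sum_{t<j}w_tb^\sigma_t+s\,U^\sigma(\alpha').$$

Taking infima shows that (4) is non-negative, and strictly positive if an active entity is present. If none is present and our entity is a cheapest one, then $b_t^\sigma=1$ for all $t<j$, so (4) is zero.

Expanding $\Omega$ has value $2+\gamma V(\alpha)$. This equals $W(\Omega\alpha)$ if $\alpha=\varepsilon$, and is larger otherwise. Thus $W$ and $V$ satisfy the same equations on the populations $\Omega\alpha$, with the same term for expanding $\Omega$. All other terms are $\gamma$-contractions, so $W=V$ on these populations. Both claims follow. ∎

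## 4 Undecidability for Discounted BMDPs

We proceed in three stages. We first describe a process in which the controller is supposed to simulate a machine $\mathcal M$, and each step may trigger an audit. We then choose profiles for which a failed audit increases the loss. Finally, we apply Lemma 4.

Throughout this section, let

$$\theta=\gamma/2,\qquad\lambda=\theta^2,\qquad\nu=\theta^4,\qquad\mu=\theta/(1+\theta).$$

### 4.1 The Audit Process

A population consists of one *master* and some *tokens*. An action is either *final*, with a single outcome, or *risky*. A risky action has a *main* outcome, of probability $\lambda$, and a *side* outcome, of probability $1-\lambda$.

The active tokens are $X_1$ and $X_2$, which represent counter units, and a flag $F$. Each has a final action *rest* and a risky action *move*.

| Type | rest | move: main outcome | move: side outcome |
|---|---|---|---|
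| $X_i$ | $\bar X_i$ | $F$ | $C_i$ |
| $F$ | $\bar F$ | $D$ | $C_0$ |

All other token types are passive. We call $C_0,C_1,C_2$ *caught*, and we call $\bar F,C_0,C_1,C_2$ *visible*.

The active types of the master are its *locations*. They are $\mathrm{init}$, the instructions of $\mathcal M$, and two more locations $\ell^1,\ell^2$ for each dec instruction $\ell$. Each action of the master has its own passive type, its *report*. The report is the outcome of a final action and the side outcome of a risky one. Each report *claims* which visible tokens there will be at the end. A dash below marks a final action.

| Location | Action | Main outcome | Claimed visible tokens |
|---|---|---|---|
| $\mathrm{init}$ | run | $\ell_0$ | none |
| $\mathrm{init}$ | quit | – | none |
| $\mathrm{inc}(i,\ell')$ | go | $\ell'X_i$ | none |
| $\ell=\mathrm{dec}(i,\ell',\ell'')$ | zero | $\ell'$ | none |
| $\ell$ | go | $\ell^1$ | none |
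| $\ell^1$ | go | $\ell^2$ | one $\bar F$ only |
| $\ell^1$ | stop | – | one $C_i$ only |
| $\ell^2$ | go | $\ell''$ | none |
| $\ell^2$ | stop | – | one $C_0$ only |
| $\mathrm{accept}$, $\mathrm{reject}$ | stop | – | none |

The report of *zero* additionally claims that there is no $\bar X_i$.

We start from $\ell_0X_1^n$ or from $\mathrm{init}\,X_1^n$. Each action of the master makes it passive with probability at least $1-\lambda$, and each token acts at most twice. So, under every strategy, all entities become passive in finite expected time. The run then *fails* if the claim of the report is false or the report comes from $\mathrm{reject}$. It *succeeds* if the report comes from $\mathrm{accept}$ and its claim is true.

Every strategy has a unique *main run*, possibly infinite, in which all risky actions have their main outcomes. A step of the main run, taken while the master is active, is *illegal* in the following cases.

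1. It moves an $X_i$ while the master is not at a location $\ell^1$ for counter $i$, or it moves an $F$ while the master is not at a location $\ell^2$.
2. It is a risky action of the master whose claim would be false if all active tokens were to rest now.

**Lemma 5.**

(a) Under any strategy, only the main run can succeed.

(b) Suppose that the main run has an illegal step. Let the first one be reached with probability $P$ and with $N$ tokens. Then, with probability at least $P/2$, the process fails with exactly $N$ tokens.

(c) Suppose that the main run has no illegal step and does not use *quit*. Then it succeeds only if $\mathcal M$ accepts $n$, and it fails if $\mathcal M$ rejects $n$.

(d) If $\mathcal M$ does not reject $n$, there is a strategy that never fails and that succeeds with positive probability if $\mathcal M$ accepts $n$.

*Proof.* (a) In a successful run the master reaches $\mathrm{accept}$ and no token is caught. Hence no side outcome occurs.

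(b) In case 1, the token is caught with probability $1-\lambda$. The next action of the master then produces a report with probability at least $1-\lambda$. No report of its current location claims this caught token, so the run fails.

In case 2, the report is produced with probability $1-\lambda$. If all tokens then rest, its claim is false. Otherwise the first token to move is caught with probability $1-\lambda$, and no report of a risky action claims a caught token.

In neither case is a token created, and $(1-\lambda)^2\ge1/2$.

(c) Count rested tokens together with their active types. We claim that, whenever the master enters an instruction, there is no flag, and the instruction and the numbers of $X_1$ and $X_2$ form the next configuration of $\mathcal M$. Increments and *zero* preserve this. At $\ell^1$, only moves from $X_i$ to $F$ are legal, and *go* requires exactly one flag. So counter $i$ was positive and has lost exactly one unit. At $\ell^2$, only the removal of the flag is legal, and *go* requires that it has happened. This proves the claim and the statement about success.

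If $\mathcal M$ rejects, the main run is therefore finite. The master stops at $\mathrm{reject}$, at some $\ell^1$, or at some $\ell^2$. In the last two cases it claims a caught token, and the main run has none. So the run fails.

(d) Choose *run* at $\mathrm{init}$, and follow $\mathcal M$. At $\ell^1$, move one $X_i$ and then *go*. At $\ell^2$, move the flag and then *go*. If a token is caught, choose *stop* instead. Once the master is passive, let all tokens rest. Every claim made in this way is true. ∎

### 4.2 Pricing the Claims

The population is unbounded, and every token changes the loss. We therefore split the loss into a martingale, whose expectation the controller cannot influence, and a correction that depends on the audit.

We use vectors with entries $t=1,\dots,14$, grouped into consecutive pairs $b=1,\dots,7$. Pairs $1$ and $2$ belong to the counters. Pairs $3,\dots,6$ belong to the four visible types, one each. Pair $7$ records acceptance and rejection.

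Every type $x$ gets a *base vector* $\psi_x$.

- For a token, pair $b$ is $\nu^b(1,1)$, with the following exceptions for $i=1,2$. Pair $i$ is $\nu^i(1,\theta)$ for $X_i$ and $\bar X_i$, and it is $\nu^i(1,\mu)$ for $C_i$.
- For locations and reports, $\psi=\mathbf 1$. The exception is the report of an increment of counter $i$, which has $\psi=(\mathbf 1-\lambda\psi_{X_i})/(1-\lambda)$. Its entries lie in $[1,4/3]$.

Note that $\lambda+(1-\lambda)\mu=\theta$. Hence, for every action, the base vector of the parent is the expected entrywise product of the base vectors of its offspring. It follows that

$$\Psi(\alpha)=\sum_{t=1}^{14}\prod_i\psi_{\alpha_i}(t)$$

is a bounded martingale under every strategy. Its expected final value is therefore its initial value,

$$\Psi_n=\nu^n(1+\theta^n)+2\sum_{b=2}^7\nu^{bn}.$$

Every passive type $o$ also gets a vector $g_o$, which equals $\psi_o$ except as follows.

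| Passive type | Pair | Entries |
|---|---|---|
| visible token | its own pair $b$ | $\nu^b(1/\theta,\theta)$ |
| report claiming a visible token | that token's pair | $(\theta,1/\theta)$ |
| report of *zero* for counter $i$ | $i$ | $(3/2,1/2)$ |
| report of $\mathrm{accept}$ | $7$ | $(31/32,1)$ |
| report of $\mathrm{reject}$ | $7$ | $(2,1)$ |

For a final population $\alpha$, let $\Delta=\sum_{t=1}^{14}\prod_ig_{\alpha_i}(t)-\Psi(\alpha)$.

**Lemma 6.** Let a run end with $N$ tokens. If it fails, then $\Delta\ge\nu^{7N}/8$. If it succeeds, then $\Delta=-\nu^{7N}/32$. Otherwise $\Delta=0$.

*Proof.* We compute the contribution of each pair.

Suppose that a visible type with pair $b$ occurs $k$ times and is claimed to occur $k^*\in\{0,1\}$ times. In this pair, the base vector of the report has two equal entries $a\ge1$. The contribution is

$$a\,\nu^{bN}\big(\theta^{k^*-k}+\theta^{k-k^*}-2\big).$$

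This is zero if $k=k^*$. Otherwise it is at least $\nu^{bN}/2$, as $\theta<1/2$.

Pair $i\in\{1,2\}$ contributes only if the report is that of *zero* for counter $i$. With $x$ tokens $\bar X_i$ and $y$ tokens $C_i$, it then contributes $\nu^{iN}(1-\theta^x\mu^y)/2\ge0$. This is zero if the whole claim is true, and at least $\nu^{iN}/4$ if $x\ge1$.

Pair $7$ contributes $-\nu^{7N}/32$ for $\mathrm{accept}$, $\nu^{7N}$ for $\mathrm{reject}$, and zero otherwise. Adding the contributions proves the lemma. ∎

### 4.3 The Reduction

Let $Z=\sum_{t=0}^{14}\nu^{-t}$ and

$$r_n=1+\theta^{n+1}(1+\Psi_n)/Z.$$

**Theorem 7.** From a rational $\gamma\in(0,1)$ and a two-counter machine $\mathcal M$, one can construct a BMDP with positive costs, at most two actions per type and at most two offspring per step, such that the following hold for all $n$.

(a) $V(\Omega\,\ell_0X_1^n)$ is less than, equal to, or greater than $r_n$, according as $\mathcal M$ accepts, diverges on, or rejects input $n$.

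(b) A fixed priority strategy is optimal from $\Omega\,\mathrm{init}\,X_1^n$ if and only if $\mathcal M$ does not accept $n$.

(c) On its main run, every strategy that is optimal from $\Omega\,\mathrm{init}\,X_1^n$ chooses *run* if $\mathcal M$ accepts $n$, and *quit* if $\mathcal M$ rejects $n$.

Under every strategy, the BMDP reaches $\varepsilon$ in finite expected time.

*Proof.* We turn the audit process into a product system with $T=14$ and $w_t=\nu^{-t}/Z$. For $t\ge1$, a passive token has profile $h(t)=g(t)$, and a report has profile $h(t)=\nu^tg(t)$.

These are valid profiles. For a token, the ratio within a pair is $1$, $\theta$, $\mu$ or $\theta^2$. The entries of pair $b$ lie between $\nu^b\theta^2$ and $\nu^b/\theta$, so all other ratios are at most $\nu/\theta^3=\theta$. For a report, the entries of $g$ lie in $[\theta,1/\theta]$, so all ratios are at most $\nu/\theta^2$.

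A final population has exactly one report, so its loss is $(1+\Psi+\Delta)/Z$.

An outcome of probability $p$ that contains $a$ active entities gets weight $p\,\theta^{1-a}$. A final or side outcome has $a=0$, and a main outcome has $p=\theta^2$ and $a\le2$. So every outcome has weight at most $\theta$, and every action has total weight at most $\gamma$. Along a complete run, the exponents $1-a$ sum to the initial number $n+1$ of active entities. For both initial populations, we obtain

$$1+U^\sigma=r_n+\frac{\theta^{n+1}}{Z}\,\mathbb E^\sigma\Delta.\tag{5}$$

Let the BMDP be the one given by Lemma 4. Its loops and passive stages add only a bounded expected number of steps for each step of the audit process. This gives the last claim of the theorem.

It remains to determine the sign of $\mathbb E^\sigma\Delta$. Suppose first that the main run of $\sigma$ has an illegal step, with $P$ and $N$ as in Lemma 5(b). Only the main run can have $\Delta<0$. It has probability at most $P$ and at least $N$ tokens. By Lemma 6,

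$$\mathbb E^\sigma\Delta\ \ge\ \frac P2\cdot\frac{\nu^{7N}}8-P\,\frac{\nu^{7N}}{32}\ >\ 0.$$

Together with Lemmas 5 and 6, this gives four facts.

- If $\mathcal M$ accepts, some strategy has $\mathbb E^\sigma\Delta<0$.
- If $\mathcal M$ diverges, every strategy has $\mathbb E^\sigma\Delta\ge0$, and some strategy attains $0$.
- If $\mathcal M$ rejects, every strategy whose main run does not use *quit* has $\mathbb E^\sigma\Delta>0$.
- Every strategy whose main run uses *quit* has $\mathbb E^\sigma\Delta\ge0$. Quitting and letting all tokens rest attains $0$.

The infimum $U$ is attained, and *quit* is unavailable from $\ell_0$. So (a) follows from (5) and Lemma 4(a).

By Lemma 4(b), an optimal strategy of the BMDP, restricted to histories without the added loops, is optimal in the product system. This gives (c). For (b), take the priority strategy that expands a cheapest entity and uses *quit* and *rest*. By Lemma 4(b), it is optimal exactly when $\min_\sigma\mathbb E^\sigma\Delta=0$. ∎

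**Corollary 8.** For every rational $\gamma\in(0,1)$, there is a fixed BMDP as in Theorem 7 with the following properties.

(a) Given $\alpha$ and a rational $r$, deciding $V(\alpha)<r$ is $\Sigma^0_1$-complete, and deciding $V(\alpha)\le r$ is $\Pi^0_1$-complete.

(b) It is undecidable whether a fixed priority strategy is optimal from a given population.

(c) No computable strategy is optimal from all populations.

*Proof.* Let $f(k)$ be the output of the $k$-th Turing machine on input $k$ when that output is $0$ or $1$, and let it be undefined otherwise. The sets $f^{-1}(0)$ and $f^{-1}(1)$ are $\Sigma^0_1$-complete, and no decidable set separates them. Apply Theorem 7 to a two-counter machine for $f$, with $n=2^k$. This gives (b) and the hardness in (a).

For membership, $j$ iterations of (1) from zero compute $V(\alpha)$ to within $\gamma^j\max c$. So both strict inequalities are semi-decidable.

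For (c), follow the main run of a computable optimal strategy from $\Omega\,\mathrm{init}\,X_1^n$ until the master acts. Its choice would separate the two sets. ∎

**Corollary 9.** Corollary 8 also holds for:

(a) maximising the discounted sum of positive rewards, with the inequalities reversed;

(b) minimising the undiscounted expected total cost, if one action may have cost zero.

*Proof.* (a) Remove $\Omega$, and give each action the reward $2-c>0$. It is optimal to expand $\Omega$ last, and a strategy that does so has cost $2$ minus its normalised discounted reward. So the optimal reward from $\alpha$ is $2-V(\Omega\alpha)$, and optimal strategies correspond.

(b) Add a type $Y$ with the single rule $Y\to Y$, of cost zero. For every other action, multiply all probabilities by $\gamma$, and add the outcome $Y$ with probability $1-\gamma$. Once $Y$ appears, the controller can expand it forever at no cost. Until then, the process is the original one, stopped independently with probability $1-\gamma$ after each step. So the optimal total cost is $V/(1-\gamma)$, and optimal strategies restrict to optimal strategies of the original BMDP. ∎

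## 5 Undecidability for Single-Server Queues

For holding costs, a quadratic form takes the place of the product formula. Arrivals create a new difficulty. They never stop, so the controller can run several simulations at once, or serve the evidence of an earlier deviation until it disappears.

We first describe the simulation in terms of moves that are charged for failed tests. We then build a queue whose drift produces these charges. Finally, we show that the charges are non-negative on average unless the machine accepts.

### 5.1 Moves and Tests

Fix a machine $\mathcal M$ with input $0$. The set $Q$ of *active* types consists of the arrival type $B$ (a *blank*), the types $X_1,X_2,F$, and the *locations*. The locations are the instructions, together with $\ell^1$ and $\ell^2$ for each inc or dec instruction $\ell$. An entity at a location is a *master*.

An increment of counter $i$ has *source* $B$ and *target* $X_i$. A decrement has source $X_i$ and target $B$. We write $\ell^+$ for the instruction that follows the increment or decrement.

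Each *move* $m$ changes one active type into another. It has a *test*, which is an affine function $\tau_m(n)=\kappa_m+\sum_q\tau_{m,q}\,n(q)$ of a vector $n$ of counts.

| Name | Move | Test |
|---|---|---|
| start | $B\to\ell_0$ | $\sum_{q\ne B}n(q)$ |
| zero | $\ell\to\ell'$, for $\ell=\mathrm{dec}(i,\ell',\ell'')$ | $n(X_i)$ |
| open | $\ell\to\ell^1$ | $0$ |
| raise | $q\to F$, for $q\in\{B,X_1,X_2\}$ | $3n(F)$ plus the number of masters not at an $\ell^1$ with source $q$ |
| confirm | $\ell^1\to\ell^2$ | $1-n(F)$ |
| lower | $F\to q$, for $q\in\{B,X_1,X_2\}$ | the number of masters not at an $\ell^2$ with target $q$ |
| close | $\ell^2\to\ell^+$ | $n(F)$ |
| cash | $\mathrm{accept}\to B$ | $-1/4$ |

A move is *free* if its test evaluates to zero. Consider the count vectors reachable by free moves from one $\ell_0$ and any number of blanks. A vector is *correct* if it agrees with one of these, except possibly at $B$.

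**Lemma 10.** A correct vector has exactly one master and satisfies $n(F)\le1$. Some correct vector has its master at $\mathrm{accept}$ if and only if $\mathcal M$ accepts.

*Proof.* With a master present, *start* is not free. At $\ell^1$, the only free continuation is to raise one entity of the source type and then *confirm*. At $\ell^2$, it is to lower the flag to the target type and then *close*. Elsewhere no *raise* or *lower* is free, and *zero* is free only if the counter is zero. So free moves either follow $\mathcal M$ or get stuck at some $\ell^1$. With enough blanks, they can follow any finite computation. ∎

### 5.2 The Queue

Every type $x$ will have a non-negative *work vector* $H_x\in\mathbb Q^T$, where $T=3|Q|+4$. We put $H_\varepsilon=0$. Let

$$\iota=(1,2,\dots,T),\qquad u=(1,-1,0,\dots,0,-1,1).$$

Split the coordinates $3,\dots,T-2$ into consecutive triples, one for each $q\in Q$. Let $\varphi_q$ be $(1,-2,1)$ on the triple of $q$ and zero elsewhere. The vectors $u$ and $\varphi_q$ are orthogonal to each other, to $\mathbf 1$ and to $\iota$. For constants $K$ and $M$ to be fixed below, define

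$$H_q=M\iota+\varphi_q,\qquad e_m=Ku+\tfrac16\sum_q\tau_{m,q}\,\varphi_q.$$

An active type $q$ has the following actions.

- The action *rest* turns it into a passive type $\bar q$ with $H_{\bar q}=H_q-\mathbf 1$.
- A move $m:q\to q'$ turns it into $q'$ with probability $1/2$. Otherwise the entity is *caught*, and becomes a passive type $o_m$ with $H_{o_m}=2(H_q-\mathbf 1+e_m)-H_{q'}$.

The expected change of the work vector is thus $-\mathbf 1$ for *rest*, and $-\mathbf 1+e_m$ for move $m$.

We call the types $\bar q$ and $o_m$ *outcomes*. Each outcome $o$ has a parameter $z_o\ge0$, and passes through further passive types of its own, each with one action.

- The first service adds $(\xi-1)\mathbf 1$ to its vector. Here $\xi=z_o$ with probability $1/(1+z_o)$, and $\xi=-1$ otherwise. So $\mathbb E\xi=0$ and $\mathbb E\xi^2=z_o$.
- At every later service, let $H$ be its vector and $y$ the first positive entry of $H$. With probability $1/y$ the vector becomes $(H-y\mathbf 1)^+$. Otherwise it is unchanged. The entity leaves when its vector is zero.

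The vectors reached by these later services are $(H_o-H_o(j)\mathbf 1)^+$ for $j=1,\dots,T$. A passive type is *dirty* if it stems from some $o_m$, or if it has such a vector with $2\le j\le T-1$. Every other passive type stems from some $\bar q$, and its vector differs from $H_q$ by a multiple of $\mathbf 1$. We say that it *counts as* $q$, as does $q$ itself.

We choose $K$ large, and then $M\ge8$ large, so that two conditions hold. First, every $H_q$ and $H_o$ has first entry at least $M/2+2$ and consecutive differences at least $M/2$. This makes the rules above well defined. Second, for all moves $m$,

$$\langle H_x,e_m\rangle=\tau_{m,q}\ \text{ if $x$ counts as $q$},\qquad\langle H_x,e_m\rangle\ge1\ \text{ if $x$ is dirty}.\tag{6}$$

The equality follows from orthogonality. For the inequality, there are two cases.

- If $H_x$ differs from some $H_{o_{m'}}$ by a multiple of $\mathbf 1$, the product is $8K^2$ plus a term independent of $K$ and $M$.
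- Otherwise $H_x$ is $M(\iota-j\mathbf 1)^+$, for some $2\le j\le T-1$, plus a vector independent of $M$. Since $\langle(\iota-j\mathbf 1)^+,u\rangle=1$, the coefficient of $M$ in the product is positive once $K$ is large.

Next we define a number $\chi(x)\ge0$ for each type, with $\chi(\varepsilon)=0$. For an action $a$ that turns $x$ into the random result $x'$, let

$$\eta(x,a)=\mathbb E\big[\tfrac12\|H_{x'}-H_x\|^2+\chi(x')-\chi(x)\big].$$

Working backwards from $\varepsilon$, we define $\chi$ by requiring $\eta=0$ for all passive types and all *rest* actions.

The parameters $z_o$ let us also achieve $\eta(q,m)=\kappa_m$ for every move. Indeed, let $o'$ be the type with vector $(H_o-H_o(1)\mathbf 1)^+$. Then

$$\chi(o)=\tfrac T2\,\mathbb E(\xi-1)^2+\tfrac T2\,\mathbb E\big(H_o(1)+\xi-1\big)^2+\chi(o'),$$

which is $Tz_o$ plus a constant. Also $\chi(q)=T/2+\chi(\bar q)$. If all $\bar q$ have the same parameter $z$, then $\eta(q,m)$ is a constant plus $T(z_{o_m}-z)/2$. For large $z$, we can therefore solve for non-negative rational values $z_{o_m}$.

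The expected number of services that one arrival receives is at most some computable constant $J$, under every strategy. Choose $\omega>0$ so small that $\omega H_B(T)<1-\omega$ and $\omega J\le(1-\omega)/2$. Finally, define the holding costs and the threshold by

$$c(x)=\big\langle H_x,\ (1-\omega)\mathbf 1-\omega H_B\big\rangle>0,\qquad r=\omega\big(\tfrac12\|H_B\|^2+\chi(B)\big).$$

The expected number of services in $k$ steps is at most $\omega kJ$. Hence a strategy that idles only at $\varepsilon$ spends, in expectation, at least half of these steps at $\varepsilon$. In this sense the queue is stable.

### 5.3 The Drift

For a population $\alpha$, let $S=\sum_iH_{\alpha_i}$. Let $n(q)$ be the number of entities that count as $q$, and let $d$ be the number of dirty entities. Put

$$\Phi(\alpha)=\tfrac12\|S\|^2+\sum_i\chi(\alpha_i).$$

**Lemma 11.** For every choice of the controller, with next population $\alpha'$,

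$$c(\alpha)+\mathbb E\,\Phi(\alpha')-\Phi(\alpha)=r+(1-\omega)\,\mathrm{ex},\tag{7}$$

where the *excess* $\mathrm{ex}$ of the choice is as follows.

(a) For *rest*, $\mathrm{ex}=0$. For idling, $\mathrm{ex}=\langle S,\mathbf 1\rangle$.

(b) For a passive entity whose vector starts with exactly $j\ge0$ zeros, $\mathrm{ex}=S(1)+\dots+S(j)$.

(c) For a move $m$, $\mathrm{ex}\ge\tau_m(n)+d$, with equality if $d=0$.

*Proof.* An arrival increases $\Phi$ by $\langle S,H_B\rangle+r/\omega$. A service that changes a work vector by $\delta$ increases $\Phi$ by $\langle S,\mathbb E\delta\rangle+\eta$ in expectation. Adding $c(\alpha)$ gives (7) with

$$\mathrm{ex}=\langle S,\mathbf 1+\mathbb E\delta\rangle+\eta.$$

This yields (a). In (b), $\mathbb E\delta$ is zero on the first $j$ coordinates and $-1$ on the others. In (c), $\mathrm{ex}=\langle S,e_m\rangle+\kappa_m$, and we apply (6). ∎

Only *confirm* and *cash* can have negative excess. We now show that such gains have been paid for in advance, unless $\mathcal M$ accepts.

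Call a population *suspect* if $d=0$, it contains an active master, and $n$ is not correct. With $f=n(F)$ and $v=(f-1-d)^+$, define

$$\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_1=2v^2,\qquad\Gamma_2=\tfrac12\,[\alpha\text{ is suspect}].$$

Arrivals do not change $\Gamma$.

**Lemma 12.** Suppose that $\mathcal M$ does not accept. Then the excess of every choice is at least the expected increase of $\Gamma$ when that choice is carried out.

*Proof.* Idling and *rest* do not increase $\Gamma$. Serving a passive entity can increase $\Gamma$ only if the entity leaves, which lowers $d$ by one. Then $\Gamma_1$ grows by at most $4f$, and $\Gamma_2$ grows only if the number $a$ of active masters is positive. Every entity that is not dirty has $H(2)\ge M/2\ge4$. So the excess is at least $S(2)\ge4f+4a$, which suffices.

For a move, call its excess minus the expected increase of $\Gamma_1$ its *surplus*. We bound it using Lemma 11(c).

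- For *raise*, $\Gamma_1$ grows by at most $4f$ with probability $1/2$, and does not grow otherwise. The surplus is at least $\tau_m(n)-2f$. This is non-negative, and at least $1$ unless the move is free.
- For *confirm* with $v=0$, the surplus is at least $1-f+d\ge0$. If $v\ge1$, the excess is at least $-v$. The master is caught with probability $1/2$, which lowers $v$ by one. So $\Gamma_1$ falls by $2v-1\ge v$ in expectation, and the surplus is non-negative.
- No other move increases $\Gamma_1$, so its surplus is at least $\tau_m(n)+d$.

It remains to compare the surplus with the expected increase of $\Gamma_2$.

For *cash*, the vector $n$ is not correct, by Lemma 10. If $d\ge1$, the surplus is positive and $\Gamma_2$ stays zero. If $d=0$, the population is suspect, and it ceases to be so when the master is caught. Then $\Gamma_2$ falls by at least $1/4$ in expectation, while the surplus is at least $-1/4$.

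Every other move has non-negative surplus. Suppose that it can increase $\Gamma_2$. Then $d=0$ and the population is not suspect, so one of two cases applies.

- The vector $n$ is correct. Then the move is not free, because a free move either keeps $n$ correct or creates a dirty entity. As $f\le1$, the bounds above give a surplus of at least $1$.
- There is no active master. Then the move is *start*. It is not free, because a free *start* yields a correct vector or a dirty entity. Again the surplus is at least $1$.

Since $\Gamma_2\le1/2$, this completes the proof. ∎

### 5.4 The Average Cost

Our potential functions are unbounded, so we truncate them before summing.

**Lemma 13.** Let $W$ be a function on populations. Suppose that, for some constant $C$, we have $|\alpha|^2\le W(\alpha)\le C|\alpha|^2$, and that $W$ changes by at most $C(|\alpha|+1)$ in a step from $\alpha$. If a strategy always satisfies

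$$c(\alpha)+\mathbb E\,W(\alpha')-W(\alpha)\ge r,$$

then its average cost is at least $r$.

*Proof.* Choose $R\ge1$ such that $W(\alpha)>R$ implies $c(\alpha)\ge r$. For $\delta>0$, define $\zeta$ by $\zeta(0)=0$, by $\zeta'(w)=1$ for $w\le R$, and by $\zeta'(w)=(1-\delta\ln(w/R))^+$ for $w>R$.

The function $\zeta$ is bounded, and $|\zeta''(w)|\le\delta/\max(w,1)$ almost everywhere. By Taylor's formula and the bounds on $W$, there is a constant $C'$, independent of $\delta$, such that

$$\mathbb E\,\zeta(W(\alpha'))-\zeta(W(\alpha))\ \ge\ \zeta'(W(\alpha))\big(r-c(\alpha)\big)-C'\delta\ \ge\ r-c(\alpha)-C'\delta.$$

The last step holds because $\zeta'<1$ only where $c(\alpha)\ge r$. Summing over time shows that the average cost is at least $r-C'\delta$. Now let $\delta\to0$. ∎

**Theorem 14.** From a two-counter machine $\mathcal M$, one can construct a stable controlled queue, a rational $r$, and a priority strategy of average cost $r$, such that $G^*<r$ if $\mathcal M$ accepts input $0$, and $G^*=r$ otherwise. Hence it is undecidable whether $G^*<r$, and whether a given priority strategy is optimal.

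*Proof.* Every type has $H(T)\ge4$, so $\Phi(\alpha)\ge8|\alpha|^2$, while $0\le\Gamma(\alpha)\le3|\alpha|^2$. Thus $\Phi$ and $\Phi-\Gamma$ both satisfy the bounds of Lemma 13. Summing (7) and using $\Phi\ge0$ gives, for every strategy,

$$\sum_{j<k}\mathbb E\,c(\alpha^j)\le kr+(1-\omega)\sum_{j<k}\mathbb E\,\mathrm{ex}_j.\tag{8}$$

The priority strategy lets active entities rest. If there are none, it serves a passive entity with the fewest leading zeros. By Lemma 11, its excess is always zero. Its average cost is at most $r$ by (8), and at least $r$ by Lemma 13 with $W=\Phi$.

If $\mathcal M$ does not accept, Lemmas 11 and 12 show that $W=\Phi-\Gamma$ satisfies the inequality of Lemma 13 under every strategy. So $G^*=r$.

If $\mathcal M$ accepts, choose $N$ such that its computation can be simulated by free moves from $B^N$. We modify the priority strategy as follows. Whenever the population is $B^N$, perform *start*, then these free moves, and then *cash*. Return to the priority strategy after *cash*, or as soon as an entity is caught. Arrivals affect no test, so the excess is $-1/4$ at *cash* and zero at all other steps.

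In expectation, at least half of the first $k$ steps are spent at $\varepsilon$. With a fixed positive probability, such a step starts a sequence of $N$ arrivals followed by a complete, uninterrupted simulation. Different such sequences end in different *cash* steps. So the expected number of *cash* steps grows linearly in $k$, and (8) gives $G^*<r$. ∎

## 6 Conclusion

The independence of entities makes BMDPs tractable for positive total costs, but not once the order of expansion matters. Discounting, or a single zero cost, makes the threshold problem undecidable. In these settings no index rule, and no finite Q-table with a computable way of reading off decisions, can represent optimal control in general. Under holding costs, even a single server with routing decisions has an undecidable control problem.

These results concern exact optimisation. Discounted values can still be approximated to any precision, and learning near-optimal strategies is not ruled out. We leave open whether $G^*\le r$ is decidable for controlled queues, and whether their discounted cost problem is decidable.
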